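# Sharp Approximation Thresholds for Sparse Sensing in Gaussian Detection with Uncommon Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $M$ sensors must detect a correlated Gaussian signal in white noise while reading only a fraction $p$ of its sensors. Existing designs for this problem have local optimality guarantees at best. We determine the best global guarantee that polynomial time allows. When the budget holds on average over the snapshots, we attain the optimal error exponent within a factor $(c+o(1))\ln(1/p)$ for every signal covariance. Here $c\approx0.216$ in the Neyman-Pearson setting and $c\approx0.213$ in the Bayesian setting. When each sensor has duty cycle $p$, a schedule that does not know the covariance achieves the same factor. Under the Small-Set Expansion Hypothesis, neither result can be improved, even in the constant $c$. Under the same hypothesis, the best possible factor for a fixed subset of sensors is $1/p$, up to logarithms.

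## I. Introduction

In passive sonar, spectrum sensing and field monitoring, the signal of interest is random, and the hypotheses differ in their covariances. The value of a sensor then depends on the other active sensors in two opposite ways. While a signal component lies below the noise floor, the sensors that observe it reinforce each other. Once it is well above the floor, they become redundant. A good sampler must balance both effects for all components at once.

Coutino, Chepuri and Leus [1] asked for efficient near-optimal samplers for Gaussian detection with correlated data. For uncommon covariances, they wrote the Bhattacharyya distance as a difference of two submodular functions and computed a local optimum. This leaves open how close to the global optimum any efficient method can come. We answer that question for a signal in white noise, both for the Bhattacharyya distance and for the error exponents themselves.

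### A. Prior Art

Selecting sensors to maximize the Kullback-Leibler (KL) or Chernoff distance is NP-hard [2]. The available methods are relaxations [2], [3] and the supermodular-submodular procedure [1], [4]. To our knowledge, none has an approximation guarantee for uncommon covariances, and general differences of submodular functions admit none [4]. Particular layouts for Gauss-Markov fields are analyzed in [5]. The case of uncommon means is a sparse regression problem with its own theory [6], [7]. Rotating subsets of sensors has been studied for submodular objectives [8], and spectrum-blind sampling for channel capacity [9].

We use three earlier ideas. The existence of a best signal-to-noise ratio per signal dimension is classical in diversity reception [10]. Drawing a sampling rate uniformly on a logarithmic scale is used in radio broadcasting [11] and unique coverage [12]. Finally, the densest-subgraph problem at density $p$ has approximation threshold $1/p$, up to a logarithm [13]. Our result for fixed subsets is its counterpart in detection.

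### B. Overview and Main Contributions

We keep the decomposition of [1], but relax its two terms differently. The positive log-determinant is extended concavely, and the negative one is replaced by its Lovász extension. This gives a single concave program, which we round at all scales simultaneously.

- Under an average budget, the resulting sampler has ratio $(c+o(1))\ln(1/p)$. Nothing is assumed about the rank, strength or conditioning of the signal (Theorem 1). In the Bayesian setting, a logarithmic ratio holds for every alternative covariance (Theorem 2).
- Under per-sensor budgets, a covariance-blind sampler has the same ratio, and no blind sampler has a better leading term (Theorem 3).
- Under the Small-Set Expansion Hypothesis, the constant $c$ is optimal for both budgets (Theorem 4). The threshold for a fixed subset, which is the formulation of [1], is exponentially larger (Theorem 5).

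### C. Outline and Notation

Section II states the problem and Section III collects the tools. Sections IV and V present the samplers, and Section VI the hardness results. Proofs are in the appendices.

The sensors are $\mathcal V=\{1,\dots,M\}$. The principal submatrix of $\Psi$ on $\mathcal A$ is $\Psi_{\mathcal A}$, and $1_{\mathcal A}$ is the indicator vector. Scalar functions act on symmetric matrices through their eigenvalues. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $C_\epsilon$ depends only on $\epsilon$.

## II. Problem Statement

Independent snapshots are drawn under one of the hypotheses
$$\mathcal H_0:\ x\sim\mathcal N(\theta,I),\qquad \mathcal H_1:\ x\sim\mathcal N(\theta,I+\Psi),\tag{1}$$
where $\Psi\succeq0$ is arbitrary. A *sampler* is a random set $\mathcal A\subseteq\mathcal V$. Its law gives the frequency of each subset in a schedule that is fixed in advance and known to the fusion center.

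Let $k(\lambda)=\ln(1+\lambda)-\lambda/(1+\lambda)$. By the theorems of Stein and Chernoff, each criterion in Table I has the form
$$D(\mathcal A)=\max_{\phi\in\mathcal F}\ \mathbb E\operatorname{tr}\phi(\Psi_{\mathcal A}).$$
With each criterion we associate the constants
$$a=\max_{\phi\in\mathcal F,\ \lambda>0}\frac{\phi(\lambda)}{\lambda},\qquad b=\max_{\phi\in\mathcal F}\int_0^\infty\frac{\phi(\lambda)}{\lambda^2}\,d\lambda,\qquad c=\frac ab .$$
Let $(\phi_*,\lambda_*)$ attain $a$, and let $\phi_0$ attain $b$.

**Table I. Detection criteria.**

| Criterion | Family $\mathcal F$ | $a$ | $b$ | $c$ |
|---|---|---|---|---|
| $2\times$ miss exponent $\mathcal K(\mathcal H_0\Vert\mathcal H_1)$ | $k(\lambda)$ | 0.2162 | $1$ | 0.216 |
| $2\times$ Bayesian exponent | $\ln(1+s\lambda)-s\ln(1+\lambda)$, $0<s\le1$ | 0.0784 | $1/e$ | 0.213 |
| $4\times$ Bhattacharyya distance | $2\ln(1+\lambda/2)-\ln(1+\lambda)$ | 0.1488 | $\ln2$ | 0.215 |

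Given an integer $1\le K\le M$, put $p=K/M$. We maximize $D$ under a cardinality, average or per-sensor constraint:

- **P-CC:** $|\mathcal A|\le K$ always. A fixed subset is then optimal.
- **P-AC:** $\mathbb E|\mathcal A|\le K$.
- **P-SC:** $\Pr[i\in\mathcal A]\le p$ for every $i$.

A feasible sampler has *ratio* $\rho$ if $D(\mathcal A)\ge\mathrm{OPT}/\rho$. For the error exponents, this means that it asymptotically needs at most $\rho$ times as many snapshots as the best sampler.

Unequal noise variances are absorbed by scaling. If the scaled noise covariance satisfies $I\preceq\Sigma_0\preceq\kappa I$, each eigenvalue of $\Sigma_{0,\mathcal A}^{-1}\Psi_{\mathcal A}$ is within a factor $\kappa$ of the corresponding one of $\Psi_{\mathcal A}$. By (4) below, the guarantees for (1) then hold with an extra factor $\kappa^2$.

## III. Preliminaries

### A. Submodularity

Write $\Psi_{ij}=v_i^Tv_j$, and define
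$$X(w)=\sum_iw_iv_iv_i^T,\qquad X_{\mathcal A}=X(1_{\mathcal A}),\qquad \sigma_i(\mathcal B)=v_i^T(I+X_{\mathcal B})^{-1}v_i .$$
The matrices $X_{\mathcal A}$ and $\Psi_{\mathcal A}$ have the same nonzero eigenvalues. The function $h(\mathcal A)=\ln\det(I+\Psi_{\mathcal A})$ is submodular, because its marginal gains $\ln(1+\sigma_i(\mathcal A))$ decrease as $\mathcal A$ grows. We denote by $\mathcal G$ the set chosen by $K$ greedy steps on $h$.

For $w\in[0,1]^M$, let $\mathcal S_u=\{i:w_i\ge u\}$. The Lovász extension of a submodular function $f$ is $\int_0^1f(\mathcal S_u)\,du$. It is convex in $w$, and it equals the minimum of $\mathbb Ef(\mathcal A)$ over random sets with marginals $w$ [14].

### B. Structure of the Divergence Measures

Let $\ell_q(\lambda)=q^{-1}\ln(1+q\lambda)$. Differentiation in $q$ gives
$$\ell_{q_1}(\lambda)-\ell_{q_2}(\lambda)=\int_{q_1}^{q_2}k(q\lambda)\,\frac{dq}{q^2}.\tag{2}$$
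Hence every $\phi$ in Table I is a mixture
$$\phi(\lambda)=\int k(t\lambda)\,\nu(dt),\tag{3}$$
where $\nu$ is a measure on $(0,1]$ of mass at most one. For $\phi_0$, it is supported on $[1/3,1]$, has mass at least $1/2$, and satisfies $\int t\,d\nu=b$. In the Bayesian case, $\phi_0$ corresponds to $s=1/e$.

Since $k'(\lambda)=\lambda/(1+\lambda)^2$, every $\phi$ is nondecreasing and satisfies $|\phi'|,|\phi''|\le1$. Moreover,
$$\phi(t\lambda)\ge t^2\phi(\lambda)\ \ (0\le t\le1),\qquad \phi\le k\le18\phi_0,\qquad k\le\ln(1+\lambda)\le k+1.\tag{4}$$
On $[0,1]$, the function $k$ is convex and lies between $\lambda^2/8$ and $\lambda^2/2$.

For $X\succeq0$, put $\sigma=v^T(I+X)^{-1}v$ and $\xi=v^TX(I+X)^{-2}v\in[0,\sigma]$. The determinant lemma and the Sherman-Morrison formula give, for $x\ge0$,
$$\operatorname{tr}k(X+xvv^T)=\operatorname{tr}k(X)+k(x\sigma)+\frac{x\xi}{1+x\sigma}.\tag{5}$$
Thus adding $i$ to $\mathcal B$ raises $\operatorname{tr}k$ by at least $k(\sigma_i(\mathcal B))$. Scaling all vectors by $\sqrt t\le1$ does not increase $\sigma_i(\mathcal B)$. So, by (3) and (5), adding $i$ to any superset of $\mathcal B$ raises $\operatorname{tr}\phi$ by at most $\ln(1+\sigma_i(\mathcal B))$.

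### C. Small-Set Expansion

Let $W$ be the normalized adjacency matrix of a regular graph. Let $\mu$ be the uniform probability measure on its vertices, and take inner products and norms in $L^2(\mu)$. Let $\Gamma_\varrho(m)$ be the probability that two $\varrho$-correlated standard Gaussians both fall below their $m$-quantile.

We use the following equivalent form of the Small-Set Expansion Hypothesis (SSEH). It is due to [15, Thm. 3.5] and is stated this way in [16, Conj. 2.19].

**Hypothesis (SSEH).** *For every integer $1/p$ and all $\delta,\gamma>0$, it is NP-hard to distinguish the following cases.*

- *Yes: the vertices split into $1/p$ sets $S$ of measure $p$, each with $\langle1_S,W1_S\rangle\ge(1-2\delta)p$.*
- *No: every set $S$ satisfies $\langle1_S,W1_S\rangle\le\Gamma_{1-\delta/2}(\mu(S))+\gamma$.*

## IV. Sensing Under an Average Budget

Fix $\epsilon\in(0,1)$.

### A. Concave Surrogate

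The Bhattacharyya decomposition of [1] is $\ell_{1/2}-\ell_1$. We widen it to $\ell_{1/L}-\ell_L$ and define
$$R(w)=L\ln\det\Big(I+\frac{X(w)}L\Big)-\frac1L\int_0^1\ln\det(I+L\Psi_{\mathcal S_u})\,du.\tag{6}$$

**Proposition 1 (Upper Bound).** *The function $R$ is concave. There is $L=L(\epsilon)\ge1$ such that every sampler with marginals $w$ satisfies $D(\mathcal A)\le(1+\epsilon)aR(w)$.*

*Proof.* See Appendix A.

### B. Multiscale Rounding

The first term of (6) favors independent activation, and the second favors activating sensors together. We interpolate between the two. Let $w\in[u_0,1]^M$ with $u_0>0$, and put
$$\Lambda=\ln(1/u_0),\qquad Z=54L+\Lambda/b .$$
Draw a vector $y$ of activation probabilities as follows.

1. With probability $18L/Z$, set $y=w$.
2. With probability $36L/Z$, draw $u$ uniformly from $[0,1]$ and set $y=1_{\mathcal S_u}$.
3. With probability $\Lambda/(bZ)$, draw $\ln q$ uniformly from $[\ln u_0,0]$. Then draw $u$ uniformly from $[0,q]$ and set $y=q1_{\mathcal S_u}$.

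**Proposition 2 (Rounding).** *We have $\mathbb Ey\le w$ entrywise, and $\mathbb E\operatorname{tr}\phi_0(X(y))\ge R(w)/Z$.*

The fractional design $y$ can be realized by actual sensors once none of them is individually strong.

**Proposition 3 (Independent Activation).** *Suppose that $\sigma_i(\mathcal B)\le\tau\le1$ for all $i\notin\mathcal B$. Fix $y\in[0,1]^M$, and let $\mathcal Y$ contain each $i$ independently with probability $y_i$. Then every $\phi$ of the form (3) satisfies*
$$\mathbb E\operatorname{tr}\phi(\Psi_{\mathcal B\cup\mathcal Y})\ge(1+\tau)^{-2}\operatorname{tr}\phi(X(y)).$$

*Proofs.* See Appendix A.

### C. Sampler Design

**Algorithm 1 (Multiscale Sampler).**

1. Compute $\mathcal G$, and let $\mathcal B$ consist of its first $\lfloor\epsilon K\rfloor$ elements.
2. If $\sigma_i(\mathcal B)>\epsilon$ for some $i\notin\mathcal B$, return the fixed set $\mathcal G$.
3. Maximize $R$, within a factor $1+\epsilon$, subject to $\epsilon p\le w_i\le1$ and $\sum_iw_i\le(1+\epsilon)K$.
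4. For each snapshot, draw $y$ with $u_0=\epsilon p$, and then draw $\mathcal Y$. Activate $\mathcal B\cup\mathcal Y$ with probability $1/(1+2\epsilon)$, and no sensor otherwise.

**Theorem 1.** *Algorithm 1 runs in polynomial time. For every $\Psi\succeq0$ and each criterion in Table I, it is feasible for P-AC and has ratio at most*
$$(1+\epsilon)^6\,c\ln(1/p)+C_\epsilon .$$

*Proof.* See Appendix B.

The reverse divergence $\mathcal K(\mathcal H_1\Vert\mathcal H_0)=\frac12(\operatorname{tr}\Psi_{\mathcal A}-h(\mathcal A))$, which is used in [1], is supermodular in this model. Its Lovász extension therefore solves P-AC exactly, but it can be a poor surrogate. For $\Psi=11^T/K$, it activates all sensors in a fraction $p$ of the snapshots. The Neyman-Pearson criterion is then $pk(1/p)$, which tends to zero with $p$, whereas any fixed set of $K$ sensors gives $k(1)$.

### D. General Alternative Covariances

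In the Bayesian setting, the change in covariance need not be positive semidefinite. This covers, for example, the detection of correlations at unchanged variances.

**Theorem 2.** *Replace $I+\Psi$ in (1) by an arbitrary $\Sigma_1\succ0$. For the Bhattacharyya distance and the Bayesian exponent, a sampler for P-AC with ratio $O(\ln(2/p))$ can be designed in polynomial time.*

*Proof.* See Appendix C.

## V. Sensing Under Per-Sensor Budgets

### A. A Blind Sampler

Under P-SC no optimization is needed. In each snapshot, draw $y$ and $\mathcal Y$ as above, with $w=(p,\dots,p)$ and $u_0=p$. Independently, let $\mathcal B$ contain each sensor independently with probability $\epsilon p$. Activate $\mathcal B\cup\mathcal Y$ with probability $1/(1+\epsilon)$. We call this sampler *blind*, since it does not depend on $\Psi$.

**Theorem 3.** *For every $\Psi\succeq0$ and each criterion in Table I, the blind sampler is feasible for P-SC and has ratio at most $(1+\epsilon)^4c\ln(1/p)+C_\epsilon$. No family of blind samplers has a ratio below $c\ln(1/p)$ for all $M$ and $\Psi$.*

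*Proof.* The upper bound is proved in Appendix D. The lower bound follows next.

### B. When Does a Blind Sampler Fail?

Let $p<1$, and let $\Psi$ have $N$ diagonal blocks $(\lambda_j/n)11^T$, each of size $n$. Draw the strengths $\lambda_j$ independently with density $\lambda^{-2}/C_0$ on $[\lambda_*,\lambda_*/p]$. Activating a fraction $x_j$ of block $j$ earns $\phi(\lambda_jx_j)$.

An informed sampler activates $r_j=\lceil n\lambda_*/\lambda_j\rceil$ random sensors of block $j$ with probability $pn/r_j\le1$. It earns at least $pa\lambda_j/(1+1/(pn))$. As $n\to\infty$, the mean of this quantity tends to $pa\ln(1/p)/C_0$.

For a blind sampler, $x_j$ is independent of $\lambda_j$. Its mean earning for any $\phi\in\mathcal F$ is therefore at most
$$\frac1{C_0}\,\mathbb E\int_0^\infty\phi(\lambda x_j)\frac{d\lambda}{\lambda^2}\le\frac{pb}{C_0}.$$
Averaged over the schedule, the earnings of the blocks are independent and bounded. In the Bayesian case they are also uniformly Lipschitz in $s$. The maximum over $\mathcal F$ thus adds only $o(1)$ per block as $N\to\infty$. Some choice of strengths therefore forces the ratio $c\ln(1/p)-o(1)$. ∎

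## VI. Limits of Efficient Designs

**Theorem 4.** *Assume SSEH. Let $\epsilon>0$, and let $1/p$ be a sufficiently large integer. For each criterion in Table I, it is NP-hard to approximate the optimal value of P-AC, or of P-SC, within $(1-\epsilon)\,c\ln(1/p)$.*

*Proof.* See Appendix E.

Theorems 1, 3 and 4 identify the threshold $(c+o(1))\ln(1/p)$ as $p\to0$. In particular, under per-sensor budgets, knowing the covariance does not improve the leading term of an efficient design's guarantee.

**Theorem 5.** *For each criterion in Table I, P-CC has a randomized polynomial-time algorithm with ratio $O(p^{-1}\ln(2/p))$. Assuming SSEH, there is a constant $C$ such that approximating P-CC within $p^{-1}/\ln^C(1/p)$ is NP-hard for all sufficiently large integers $1/p$. The hardness also holds for $\mathcal K(\mathcal H_1\Vert\mathcal H_0)$ and the J-divergence.*

*Proof.* See Appendix F.

## VII. Conclusions

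For a Gaussian signal in white noise, what an efficient sampler can guarantee depends on how its budget is enforced. Assuming SSEH, a fixed subset loses a factor of about $1/p$ in the worst case, for all three divergences of [1]. A rotating subset loses $(c+o(1))\ln(1/p)$, and a concave relaxation of the submodular decomposition attains this factor.

The approximation guarantees and the lower bound for blind samplers are unconditional. We have not optimized $C_\epsilon$, so the sharp constant is an asymptotic statement. Badly conditioned noise, and simultaneous changes in mean and covariance, are not covered.

## Appendix A: Proofs of Propositions 1–3

**Upper bound.** Concavity follows from that of $\ln\det$ and from the convexity of the Lovász extension. Put $\psi=\ell_{1/L}-\ell_L$. Jensen's inequality and the minimality of the Lovász extension give $\mathbb E\operatorname{tr}\psi(\Psi_{\mathcal A})\le R(w)$.

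It remains to show that $\phi\le(1+\epsilon)a\psi$ for all $\phi\in\mathcal F$ when $L$ is large. We apply (2) in three ranges.

- If $L^{-1/2}\le\lambda\le L^{1/2}$, then $\psi(\lambda)/\lambda\ge\int_{L^{-1/2}}^{L^{1/2}}k(t)t^{-2}dt$, which tends to $1$. Here we use $\phi(\lambda)\le a\lambda$.
- If $\lambda<L^{-1/2}$, the range $q\in[1,\sqrt L]$ gives $\psi(\lambda)\ge(\sqrt L-1)k(\lambda)/4$.
- If $\lambda>L^{1/2}$, the range $q\in[L^{-1/4},1]$ gives $\psi(\lambda)\ge(L^{1/4}-1)k(\sqrt\lambda)$. Also, $k(\sqrt\lambda)/k(\lambda)\to1/2$ as $\lambda\to\infty$.

In the last two ranges, $\psi/k\to\infty$ uniformly as $L\to\infty$, and $\phi\le k$. ∎

**Rounding.** In the first two branches $\mathbb Ey=w$. In the third, $\mathbb E[y_i\mid q]=\min(w_i,q)$.

Write $X=X(w)$, $X_u=X_{\mathcal S_u}$ and $\bar u=\max(u,u_0)$. Then
$$X=\int_0^1X_u\,du,\qquad X\succeq\bar uX_u .$$
The map $Q(Y)=\int_0^1(I+tY)^{-1}dt$ reverses the semidefinite order, and $YQ(qY)=\ell_q(Y)$. Hence
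$$\operatorname{tr}\ell_1(X)=\int_0^1\operatorname{tr}[X_uQ(X)]\,du\le\int_0^1\operatorname{tr}[X_uQ(\bar uX_u)]\,du=\int_0^1\operatorname{tr}\ell_{\bar u}(X_u)\,du .$$
Substitution in (6) gives
$$R(w)\le\operatorname{tr}(\ell_{1/L}-\ell_1)(X)+\int_0^1\operatorname{tr}(\ell_{1/3}-\ell_L)(X_u)\,du+\int_0^1\operatorname{tr}(\ell_{\bar u}-\ell_{1/3})(X_u)\,du.\tag{7}$$

By (2) and (4),
$$\ell_{1/L}-\ell_1\le(L-1)k\le18L\phi_0,\qquad \ell_{1/3}-\ell_L\le(L+1)k\le36L\phi_0 .$$
Since $\ell_q$ decreases in $q$, we also have
$$\int_{\bar u}^1\phi_0(q\lambda)\frac{dq}{q^2}=\int t\,(\ell_{t\bar u}-\ell_t)(\lambda)\,\nu(dt)\ge b\,(\ell_{\bar u}-\ell_{1/3})(\lambda).$$
In the third branch, $(q,u)$ has density $1/(\Lambda q^2)$ on $\{\bar u\le q\le1\}$. Each term of (7) is therefore at most $Z$ times the contribution of the corresponding branch to $\mathbb E\operatorname{tr}\phi_0(X(y))$. ∎

**Independent activation.** The hypothesis is preserved when all vectors are scaled by $\sqrt t\le1$. By (3), it suffices to treat $\phi=k$.

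Replace the indicators of $i\in\mathcal Y$, for $i\notin\mathcal B$, one at a time by the constants $y_i'=y_i/(1+\tau)$. At each step, condition on the other coordinates. They form a matrix $X\succeq X_{\mathcal B}$, so $\sigma\le\tau$ in (5). Convexity of $k$ on $[0,1]$ gives
$$y_i\Big(k(\sigma)+\frac{\xi}{1+\sigma}\Big)\ge k(y_i'\sigma)+\frac{y_i'\xi}{1+y_i'\sigma}.$$
Thus no replacement increases the expectation. The final matrix dominates $X(y)/(1+\tau)$, and (4) completes the proof. ∎

## Appendix B: Proof of Theorem 1

Suppose first that the algorithm returns $\mathcal G$. Each of the first $\lfloor\epsilon K\rfloor+1$ greedy steps selects a sensor with $\sigma>\epsilon$. By (5),
$$\operatorname{tr}k(\Psi_{\mathcal G})\ge\epsilon K\,k(\epsilon).$$
Every marginal gain of $h$ at $\mathcal G$ is at most $h(\mathcal G)/K$. Hence every sampler feasible for P-AC satisfies
$$\mathbb Eh(\mathcal A)\le2h(\mathcal G).\tag{8}$$
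With (4), this gives $\mathrm{OPT}\le2(\operatorname{tr}k(\Psi_{\mathcal G})+K)\le C_\epsilon D(\mathcal G)$.

Otherwise, the expected number of active sensors is at most $(\epsilon K+(1+\epsilon)K)/(1+2\epsilon)=K$. Take an optimal sampler and replace it by $\mathcal V$ with probability $\epsilon p$. Its value does not decrease, and its marginals become feasible in Step 3. Propositions 1–3 now show that the output $\mathcal A$ satisfies
$$\mathrm{OPT}\le(1+\epsilon)^2aR(w)\le(1+\epsilon)^4(1+2\epsilon)\,aZ\,D(\mathcal A).$$
Here $aZ=c\ln(1/p)+c\ln(1/\epsilon)+54aL$, which gives the stated ratio.

Finally, $R$ is evaluated with at most $M+1$ determinants, and it is $2\Psi_{ii}$-Lipschitz in $w_i$. Its maximum is at least $\phi_0(\max_i\Psi_{ii})/(2a)$. The ellipsoid method therefore reaches the required relative accuracy in polynomial time. ∎

## Appendix C: Proof of Theorem 2

The Chernoff function is concave in $s$ and vanishes at $0$ and $1$. The Bayesian exponent thus lies between the mean Bhattacharyya distance and twice that distance, so it suffices to treat the latter.

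Apply the notation of Section III to $\Psi=\Sigma_1/4$. Four times the Bhattacharyya distance is
$$F(\mathcal A)=\operatorname{tr}\beta(\Psi_{\mathcal A}),\qquad \beta(\lambda)=2\ln(\lambda+1/4)-\ln\lambda\ge0 .$$
By data processing, $F$ is monotone.

**Case 1: $\sigma_i(\mathcal G)>1$ for some $i\notin\mathcal G$.** Then $h(\mathcal G)\ge K\ln2$. Eigenvalues below $1/2$ contribute at most $K\ln(3/2)$ to $h(\mathcal G)$. For the others, $\ln(1+\lambda)\lesssim\beta(\lambda)$. Hence $K\lesssim h(\mathcal G)\lesssim F(\mathcal G)$.

The function $-\ln\det\Psi_{\mathcal A}$ is supermodular. Its Lovász extension yields a feasible sampler $\mathcal A'$ that maximizes its expectation up to an additive $1$. Since
$$-\ln\lambda-3\le\beta(\lambda)\le2\ln(1+\lambda)-\ln\lambda,$$
inequality (8) gives $\mathrm{OPT}\le4h(\mathcal G)+\mathbb EF(\mathcal A')+4K$. The better of $\mathcal G$ and $\mathcal A'$ has constant ratio.

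**Case 2: $\sigma_i(\mathcal G)\le1$ for all $i\notin\mathcal G$.** Define
$$g(\lambda)=4\lambda-1-\ln(4\lambda),\qquad \chi(\lambda)=4(\lambda-1-\ln\lambda)\,1_{\{\lambda\ge1\}}.$$
Both $\beta$ and $g-\chi$ vanish only at $1/4$, to second order, and both grow logarithmically at $0$ and $\infty$. Thus $\beta\asymp g-\chi$.

Since $\operatorname{tr}g(\Psi_{\mathcal A})$ is supermodular and $\chi$ is convex, the function
$$R'(w)=\int_0^1\operatorname{tr}g(\Psi_{\mathcal S_u})\,du-\operatorname{tr}\chi(X(w))$$
is concave. Maximize it, within a factor two, subject to $p\le w_i\le1$ and $\sum_iw_i\le2K$. As in Appendices A and B, $\mathrm{OPT}\lesssim R'(w)$.

Rotfel'd's inequality [17] states that $\operatorname{tr}\chi$ is superadditive on positive semidefinite matrices when $\chi$ is convex and $\chi(0)=0$. For $0\preceq Y\preceq T$, this and convexity give
$$\operatorname{tr}\chi(Y)\le\operatorname{tr}\chi(T)-\operatorname{tr}\chi(T-Y)\le\operatorname{tr}[Y\chi'(T)].$$
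Take $Y=uX_u$ and $T=T_u=\int_0^uX_t\,dt$. Then $\frac{d}{du}\operatorname{tr}\chi(T_u)\ge u^{-1}\operatorname{tr}\chi(uX_u)$ almost everywhere. Integrating from $p$, where $T_p=pX_{\mathcal V}$, gives
$$\operatorname{tr}\chi(X(w))\ge\int_0^1\bar u^{-1}\operatorname{tr}\chi(\bar uX_u)\,du,\qquad\bar u=\max(u,p).\tag{9}$$

Fix $\lambda_0$ with $k(\lambda_0)=8k(1)$, and let $\zeta=k\cdot1_{[\lambda_0,\infty)}$. We claim that, for $0<u\le1$,
$$g(\lambda)-\frac{\chi(u\lambda)}u\lesssim\beta(\lambda)+\int_u^1\zeta(q\lambda)\frac{dq}{q^2}.\tag{10}$$
For $\lambda\le2\lambda_0$, this holds because $g\lesssim\beta$. For larger $\lambda$, the left side is at most $4\min\{\lambda,(1+\ln^+(u\lambda))/u\}$. If $u\ge1/2$, that is $\lesssim\beta(\lambda)$. If $u<1/2$, put $q_0=\max(u,\lambda_0/\lambda)\le1/2$. The range $[q_0,2q_0]$ contributes at least $k(q_0\lambda)/(2q_0)$ to the integral, which suffices for either value of $q_0$.

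Draw $y$ from the third branch of the rounding, with $u_0=p$. By (9) and (10),
$$\mathrm{OPT}\lesssim\int_0^1F(\mathcal S_u)\,du+\ln(1/p)\,\mathbb E\operatorname{tr}\zeta(X(y)).$$

Given $y$, let $P$ project onto the eigenvectors of $X(y)$ with eigenvalues at least $\lambda_0$. Projecting the vectors does not increase
$$\sigma_i(\mathcal G)=\max_z\,\{2z^Tv_i-z^T(I+X_{\mathcal G})z\}.$$
Proposition 3, applied to the vectors $Pv_i$, therefore gives
$$\mathbb E\operatorname{tr}k(PX_{\mathcal G\cup\mathcal Y}P)\ge\tfrac14\operatorname{tr}\zeta(X(y)).$$
Eigenvalues below $1$ contribute at most $k(1)\operatorname{rank}P\le\frac18\operatorname{tr}\zeta(X(y))$ to the left side. For the others, use interlacing and the bound $k\lesssim\beta$ on $[1,\infty)$. We obtain $\mathbb EF(\mathcal G\cup\mathcal Y)\gtrsim\operatorname{tr}\zeta(X(y))$.

A uniformly random level set $\mathcal S_u$ has mean size at most $2K$, and $\mathcal G\cup\mathcal Y$ has mean size at most $3K$. Using each with probability $1/5$ proves the theorem. ∎

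## Appendix D: Proof of the Upper Bound in Theorem 3

Each sensor is active with probability at most $(\epsilon p+p)/(1+\epsilon)=p$.

Let $\mathcal A^*$ be an optimal sampler, independent of $\mathcal B$, and let $\phi$ attain its value. By adding sensors, we may assume that all its marginals equal $p$. Put $\mathcal C=\{i\notin\mathcal B:\sigma_i(\mathcal B)>\epsilon\}$. By Section III-B,
$$\operatorname{tr}\phi(\Psi_{\mathcal A^*})\le\operatorname{tr}\phi(\Psi_{\mathcal B\cup(\mathcal A^*\setminus\mathcal C)})+\sum_{i\in\mathcal A^*\cap\mathcal C}\ln(1+\sigma_i(\mathcal B)).\tag{11}$$

Condition on $\mathcal B$ and work on the ground set $\mathcal V\setminus\mathcal C$. The set in the first term has marginals $1$ on $\mathcal B$ and $p$ elsewhere. Outside $\mathcal B$, rounding these marginals gives exactly the law of $y$ used by the blind sampler. By Propositions 1–3 and monotonicity, the first term has mean at most
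$$(1+\epsilon)^3aZ\ \mathbb E\operatorname{tr}\phi_0(\Psi_{\mathcal B\cup\mathcal Y}).$$

For $\sigma>\epsilon$ we have $\ln(1+\sigma)\le C_\epsilon k(\sigma)$. So the second term has mean at most $C_\epsilon p\sum_i\mathbb Ek(\sigma_i(\mathcal B\setminus\{i\}))$. Adding the elements of $\mathcal B$ one at a time in (5) gives
$$\mathbb E\operatorname{tr}k(\Psi_{\mathcal B})\ge\mathbb E\sum_{i\in\mathcal B}k(\sigma_i(\mathcal B\setminus\{i\}))=\epsilon p\sum_i\mathbb Ek(\sigma_i(\mathcal B\setminus\{i\})).$$
The mean of the second term is therefore at most $C_\epsilon$ times the value of the blind sampler. Since $aZ=c\ln(1/p)+54aL$, the bound follows from (11). ∎

## Appendix E: Proof of Theorem 4

We first show that a signal covariance can encode any list of nonnegative linear forms.

**Lemma 1.** *Let $z_1,\dots,z_d\in[0,\bar z]^n$ and $\eta>0$. In time polynomial in $n,d,\bar z,1/\eta$, one can construct a number $d'$ and a covariance $\Psi\succeq0$ on $n$ equal groups of sensors with the following property. If $\mathcal A$ contains a fraction $x_i$ of group $i$, and $\phi$ is $1$-Lipschitz with $\phi(0)=0$, then*
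$$\Big|\frac1{d'}\operatorname{tr}\phi(\Psi_{\mathcal A})-\frac1d\sum_j\phi(z_j^Tx)\Big|\le\eta .$$

*Proof.* Repeat the list until its length $d'$ is at least $8n^2\bar z^2/\eta^2$. Let $\Omega\subseteq\{\pm1\}^{d'}$ be a four-wise independent sample space of polynomial size [18]. Group $i$ has one sensor for each $\omega\in\Omega$, with vector
$$[v_{i,\omega}]_j=\omega_j\sqrt{z_{ji}/|\Omega|}.$$
The diagonal entries of $X_{\mathcal A}$ are then $z_j^Tx$.

The functions $\omega_j\omega_{j'}$, $j<j'$, are orthonormal on $\Omega$. By Bessel's inequality, the off-diagonal contribution of each group has Frobenius norm at most $\sqrt2\,\bar z$. By the Hoffman-Wielandt inequality [17] and Cauchy-Schwarz, the sorted eigenvalues and diagonal entries differ in $\ell_1$ norm by at most $\sqrt{2d'}\,n\bar z\le\eta d'/2$. The remaining error allows the vectors to be rounded to rationals. ∎

**Expansion in the No case.** Fix a small $\delta$, and take an SSEH instance with $\gamma=p^2$. Gaussian hypercontractivity gives $\Gamma_\varrho(m)\le m^{2/(1+\varrho)}$ [19]. Apply the No condition to $S\cup T$, where $\mu(S)\le\mu(T)$. With $\alpha=(4+\delta)/(8+\delta)>1/2$,
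$$\langle1_S,W1_T\rangle-p^2\le\min\{\mu(S),(2\mu(T))^{1+\delta/4}\}\le2(\mu(S)\mu(T))^\alpha .$$
The last step takes a geometric mean with weights $\alpha$ and $1-\alpha$. Integrating over level sets, we obtain for all $[0,1]$-valued $f,g$
$$\langle f,Wg\rangle\le2N(f)N(g)+p^2,\qquad N(f)=\int_0^1\mu(f>s)^\alpha ds\le(\mathbb Ef)^\alpha.\tag{12}$$

**Reduction.** Let $r_0=\lceil p^{-\delta}\rceil$ and $r_1=\lfloor\delta/p\rfloor$. For $x\in[0,1]^n$, put $f=Wx$ and
$$H_\phi(x)=\sum_{r=r_0}^{r_1}\frac1{r^2}\,\mathbb E\,\phi\big(\lambda_*[f(i_1)+\dots+f(i_r)]\big),$$
where the $i_j$ are independent uniform vertices. For fixed $p$, this is a multiple, at most $2$, of an average over a list of polynomially many linear forms. By Lemma 1, we may construct $\Psi$ whose normalized objective equals $H_\phi(x)$ up to an error $p^2$. Set $K=pM$.

**Yes case.** Let $x=1_S$ for one of the parts $S$. Exactly one $i_j$ lies in $S$ with probability at least $(1-\delta)rp$. Also $\mathbb E[f^2\mid S]\ge(1-2\delta)^2$, and $\phi_*(\lambda_*f)\ge f^2a\lambda_*$ by (4). For small $p$, it follows that
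$$H_{\phi_*}(1_S)\ge(1-5\delta)\,pa\lambda_*\sum_{r=r_0}^{r_1}\frac1r\ge(1-7\delta)\,pa\lambda_*\ln(1/p).$$
Using the $1/p$ parts equally often is feasible for both P-SC and P-AC.

**No case.** Fix $\phi\in\mathcal F$ and $x$, and let $m=\mathbb Ex=\mathbb Ef$. If $m>p^{\delta/2}$, then
$$H_\phi(x)\le\sum_{r\ge r_0}r^{-2}\ln(1+\lambda_*r)=O(p^\delta\ln(1/p))=o(m).$$

If $m\le p^{\delta/2}$, then (12) gives $\mathbb Ef^2=\langle f,Wx\rangle\le2m^{2\alpha}+p^2$. Since $|\phi''|\le1$, the $r$th expectation in $H_\phi$ is at most $\phi(\lambda_*rm)+\lambda_*^2r\,\mathbb Ef^2/2$. Comparing the sum with an integral gives
$$H_\phi(x)\le(1+1/r_0)^2\,b\lambda_*m+O(\ln(1/p))\big(mp^{\delta(\alpha-1/2)}+p^2\big).$$

In both cases $H_\phi(x)\le(1+o(1))b\lambda_*m+o(p)$, uniformly in $x$ and $\phi$, as $p\to0$. Under either budget, $m$ has mean at most $p$ over the schedule. The normalized optimum is therefore at most $(1+o(1))pb\lambda_*$.

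The two cases differ by a factor $(1-7\delta-o(1))\,c\ln(1/p)$. Choosing $\delta<\epsilon/8$ proves the theorem. ∎

## Appendix F: Proof of Theorem 5

**Algorithm.** Draw $\mathcal A$ from the sampler of Theorem 1, whose ratio is $\rho=O(\ln(2/p))$. Split it into $m=\lceil|\mathcal A|/K\rceil$ sets $\mathcal A_j$ of size at most $K$. Let $U$ be the largest value among these sets, with $U=0$ if $\mathcal A$ is empty.

We have $X_{\mathcal A}^2\preceq m\sum_jX_{\mathcal A_j}^2$. Subadditivity of $\ln\det(I+\cdot)$ gives
$$\ln\det(I+X_{\mathcal A}^2)\le m\sum_j\ln\det(I+X_{\mathcal A_j}^2).$$
Since $k(\lambda)\asymp\ln(1+\lambda^2)$, it follows that $\operatorname{tr}k(\Psi_{\mathcal A})\le C_1m^2U$ for an absolute constant $C_1$. Moreover, $\mathbb Em^2\le\mathbb E(1+|\mathcal A|/K)^2\le4/p$.

Let $V$ be the optimum of P-CC, and put $U_0=pV/(8C_1\rho)$. Then
$$\frac V\rho\le C_1\mathbb E[m^2U]\le\frac V{2\rho}+C_1M^2V\Pr[U>U_0].$$
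Hence $O(\rho M^2)$ independent draws find a set of value at least $U_0$ with constant probability.

**Hardness.** Fix a small $\delta$, and take $W$ and $\alpha$ as in Appendix E. Apply Lemma 1 to the rows of $W^t$, with $\eta=p^2$.

The reverse KL divergence and the J-divergence correspond to $\lambda-\ln(1+\lambda)$ and $\lambda^2/(1+\lambda)$. Like $k$ and $\phi_0$, both are $1$-Lipschitz and comparable to $\lambda^2$ on $[0,1]$. For every criterion, the normalized objective is thus comparable to $\|W^tx\|^2$, up to an additive $O(p^2)$.

In the Yes case, Jensen's inequality for the spectral measure of $1_S$ gives
$$\|W^t1_S\|^2\ge p(1-2\delta)^{2t}.$$

In the No case, we may assume $\mathbb Ex=p$ by adding sensors. Write $\|W^jx\|^2=p^2e_j$, so that $1\le e_{j+1}\le e_j\le1/p$. Markov's inequality gives
$$\mu(W^jx>s)\le\min\{p/s,\ p^2e_j/s^2\}.$$
Splitting the integral at $s=pe_j$ yields $N(W^jx)\le C_2\,p\,e_j^{1-\alpha}$, where $C_2$ depends only on $\alpha$. By (12), with $f=W^{j+1}x$ and $g=W^jx$,
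$$e_{j+1}\le(2C_2^2+1)\,e_j^{\,2-2\alpha}.$$
Since $2-2\alpha<1$, some $t=O(\ln\ln(1/p))$ gives $e_t=O(1)$.

The optimum is then $O(p^2)$ in the No case and at least $p/\ln^{O(1)}(1/p)$ in the Yes case. ∎
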